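\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{kor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{bsp}[theo]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Level mapping characterizations of branch semantics\\
for logic programs: existence and optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hitzler and Wendt described the Fitting model and the well-founded model of a
normal logic program as the greatest models which admit a suitable level
mapping. Both are branch semantics: a literal holds if it has a justification
tree whose infinite branches lie in a fixed set $W$ of sequences over finitely
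many colours, where $W$ is prefix-independent and disjoint from its dual. We
determine to which branch semantics their theorems extend. We admit every
condition which inspects the clauses for one atom at a time, uses finitely
many tags, and accesses levels only through their order. For countable ground
programs, a characterization by finitely many level mappings exists if and
only if $W$ is $\omega$-regular, and one level mapping suffices if and only if
$W$ is accepted by a deterministic co-B\"uchi automaton. When membership in
$W$ depends only on the set of recurring colours, we give an explicit
characterization and a formula for the least possible number of level
mappings. The lower bound holds already for finite programs. In particular,
the $n$-fold nested well-founded semantics needs exactly $n$ level mappings.
\end{abstract}

\tableofcontents

\section{Introduction}

The declarative semantics of logic programs with negation differ mainly in
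their treatment of arguments which never end. The semantics of Fitting
\cite{Fit85} accepts no such argument. The well-founded semantics of Van
Gelder, Ross, and Schlipf \cite{GRS91} accepts those which eventually speak of
false atoms only. Languages which nest inductive and coinductive definitions
\cite{HDD10,MHBD22} need finer distinctions, since the verdict then depends on
the definitions to which an argument keeps returning. Justification theory
\cite{DD93,DBS15} makes this point of view precise: arguments are trees, and a
semantics is obtained by saying which branches are acceptable.

Such a definition refers to infinite branches, and so it cannot be checked
clause by clause. Hitzler and Wendt \cite{HW05} gave descriptions which can.
Their Theorem~5.2 says that the well-founded model is the greatest model whose
true and false atoms can be assigned ordinals, called \emph{levels}, subject
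to certain inequalities between heads and body literals. Their Theorem~4.2
does the same for the Fitting model. They expected the method to apply widely
and asked for a meta-theory of it. Further semantics have since been treated
\cite{Hit05,HS05,KH07}, one level mapping per definition has been used for
nested fixpoint definitions \cite{HDD10}, and the theory of infinite games
provides rankings for large classes of winning conditions
\cite{PP06,Ohl23,CO23,HJP26}. These constructions do not tell us where the
method ends, or whether several level mappings are ever needed in place of
one.

We answer both questions for the \emph{branch semantics}. Here literals carry
colours from a finite set, and the acceptable branches form a set $W$ of
colour sequences which is insensitive to finite prefixes and never contains
both a branch and its negation. Programs are countable and ground. We allow
any condition which looks at the clauses for one atom at a time and uses
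levels only by comparing them, and we also allow each atom one of finitely
many tags. Our main result, Theorem~\ref{theo:main}, has three parts.
\begin{enumerate}
\item[(a)] Finitely many level mappings suffice if and only if $W$ is
$\omega$-regular.
\item[(b)] One level mapping suffices if and only if $W$ is accepted by a
deterministic co-B\"uchi automaton.
\item[(c)] If $W$ depends only on the set of recurring colours, then the least
number of level mappings is given by an explicit recursion, and it is the same
for finite programs.
\end{enumerate}
The optimal condition in (c) specializes literally to the conditions of
Hitzler and Wendt for the Fitting and the well-founded semantics. For other
semantics the least number can grow factorially with the number of colours.

Our conditions are adapted from rankings for games. The main new tool is a
lower bound which applies to all conditions at once. By Ramsey's theorem, too
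few level mappings cannot keep apart the coordinates of a large grid. Copies
of a correctly labelled program can then be joined into a program for which
the condition accepts a wrong model.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:cond} defines
the admissible conditions and states the main theorem. The characterization
for (c) is given in Section~\ref{sec:muller} and shown to be optimal in
Section~\ref{sec:lower}. Parts (a) and (b) are proved in
Section~\ref{sec:regular}. Section~\ref{sec:related} compares the results with
earlier work, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}

Fix a finite non-empty set $\Sigma$ of \emph{sorts}. A \emph{program} $P$
consists of a countable set $B_P$ of ground atoms, each having a sort, and a
set of clauses $A\gets L_1,\dots,L_n$, where $A\in B_P$, $n\geq 0$, and the
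$L_i$ are literals over $B_P$. The ground instantiation of a first-order
program is an example, and sorts may be predicate symbols or names of modules.
We identify $\lnot\lnot A$ with $A$. The set of \emph{colours} is
$C=\Sigma\times\{+,-\}$. If $A$ has sort $\sigma$, then $c(A)=(\sigma,+)$ and
$c(\lnot A)=(\sigma,-)$. The \emph{dual} $\bar w$ of a sequence $w$ of colours
is obtained by reversing all signs. We write $\Inf(w)$ for the set of letters
which occur infinitely often in $w$, and $[N]$ for $\{1,\dots,N\}$.

For an arbitrary set $X$ of literals, let $\Phi_P(X)$ contain $A$ if the body
of some clause for $A$ is contained in $X$, and let it contain $\lnot A$ if
every clause for $A$ has a body literal $L$ with $\lnot L\in X$. This is
Fitting's operator. It is monotonic, and
\begin{equation}\label{eq:clash}
\text{if $L\in\Phi_P(X)$ and $\lnot L\in\Phi_P(Y)$, then $\lnot K\in Y$ for
some $K\in X$.}
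\end{equation}
An \emph{interpretation} $I$ is a consistent set of literals. An atom $A$ is
\emph{defined} in $I$ if $A\in I$ or $\lnot A\in I$, and $I$ is \emph{total}
if all atoms are defined. As in \cite{HW05}, $I$ is a \emph{model} if, in
Kleene's three-valued logic, no clause has a body which is more true than its
head. Every consistent fixed point of $\Phi_P$ is a model.

A \emph{system} $(V,c,\Phi)$ consists of a countable set $V$, a map $c$ from
$V$ to a finite set of colours, and a monotonic operator $\Phi$ on the subsets
of $V$. Each program gives a system on its literals. A \emph{justification} of
$v\in V$ is a rooted tree whose positions carry elements of $V$, with $v$ at
the root, such that the element at each position belongs to $\Phi(Y)$, where
$Y$ is the set of elements at its children. It is \emph{$W$-valid} if the
colour sequence of each infinite branch belongs to $W$.

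\begin{defn}
A \emph{branch criterion} is a set $W\subseteq C^\omega$ such that the
following hold for all $a\in C$ and $w\in C^\omega$.
\begin{enumerate}
\item[(Bi)] $aw\in W$ if and only if $w\in W$.
\item[(Bii)] If $w\in W$, then $\bar w\notin W$.
\end{enumerate}
The \emph{branch semantics} $M_W$ assigns to each program $P$ the set $M_W(P)$
of all literals which have a $W$-valid justification.
\end{defn}

The set $M_W(P)$ is a fixed point of $\Phi_P$ by (Bi). It is also consistent.
Indeed, given justifications of $L$ and of $\lnot L$, repeated use of
(\ref{eq:clash}) produces an infinite branch in each, with dual colour
sequences, so by (Bii) they are not both valid. Hence $M_W(P)$ is a model.

For a family $\F$ of non-empty subsets of $C$, let
$W_\F=\{w\mid\Inf(w)\in\F\}$. This is a branch criterion exactly if $\F$ never
contains both a set and its dual, and in particular $C\notin\F$ in this case.
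We then write $M_\F$ for $M_{W_\F}$ and call it a \emph{Muller semantics}.

\begin{bsp}\label{bsp:three}
With one sort we can write $C=\{+,-\}$, and there are three Muller semantics.
The family $\emptyset$ gives the Fitting semantics, the family $\{\{-\}\}$
gives the well-founded semantics \cite{DD93,DBS15}, and the family $\{\{+\}\}$
gives the maximally circular well-founded semantics of \cite{Hit05}. See also
Example~\ref{bsp:recover}.
\end{bsp}

Let $C$ for the moment be any finite non-empty set, and $\F$ a family of
non-empty subsets with $C\notin\F$. A non-empty set $X\subseteq C$ is
\emph{good} if $X\in\F$, and \emph{bad} otherwise. The \emph{Zielonka tree}
\cite{Zie98} has a set $X_t$ at each node $t$, and a node is good or bad
according to its set. The root has the set $C$. A bad node $t$ has one child
for each maximal good subset of $X_t$, and a good node $t$ has one child for
each maximal bad subset of $X_t$. In any tree, $s\preceq t$ means that $s$
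lies on the path from the root to $t$, and a node is \emph{inner} if it is not
a leaf.

An \emph{automaton} has a finite set $S$ of states, an initial state, a
transition function $\delta:S\times C\to S$, and a family $\G$ of non-empty
subsets of $S$. It accepts $w$ if the set of states recurring in its run on
$w$ belongs to $\G$. The sets accepted by automata are called
\emph{$\omega$-regular}. If $\G$ consists of all non-empty subsets of some
$F\subseteq S$, we speak of a \emph{deterministic co-B\"uchi automaton}. A
\emph{loop} is a set of states which is the recurring set of some run. We use
three classical results.
\begin{description}
\item[B\"uchi and McNaughton \cite{Tho90}.] Every set of infinite words which
is definable in monadic second-order logic over $(\Nat,<)$ is
$\omega$-regular.
\item[Landweber \cite{Lan69,Tho90}.] The set accepted by an automaton is
accepted by a deterministic co-B\"uchi automaton if and only if every loop
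which is contained in a loop from $\G$ is itself in $\G$. (The usual statement
is about the complement.)
\item[Product Ramsey theorem \cite{GRS90}.] For all $m$ and $r$ there is $N$
with the following property. If the $m$-tuples $(B_1,\dots,B_m)$ of
two-element subsets of $[N]$ are divided into $r$ classes, then there are
four-element sets $H_1,\dots,H_m\subseteq[N]$ such that all tuples with
$B_i\subseteq H_i$ for all $i$ lie in one class.
\end{description}

\section{Level Mapping Conditions}\label{sec:cond}

In order to prove that a characterization is impossible, we have to say what a
characterization is. We keep two features of the conditions in \cite{HW05}:
they concern the clauses for a single atom, and they only compare levels.

\begin{defn}\label{def:cond}
Let $k\in\Nat$ and let $Q$ be a finite set of \emph{tags}. A \emph{labelling}
of an interpretation $I$ assigns to each atom $A$ defined in $I$ a
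\emph{label}, which consists of a tag and of countable ordinals
$l_1(A),\dots,l_k(A)$. The literal $\lnot A$ has the same label as $A$.

The \emph{view} of a defined atom $A$ consists of $A$, the clauses with head
$A$, and the sorts, truth values and labels (where present) of $A$ and of all
atoms in these clauses. Two views are \emph{similar} if some bijection between
their atoms preserves the distinguished atom, the set of clauses, sorts, truth
values, tags, and the outcome of every comparison $l_i(B)\leq l_j(B')$.

A \emph{$k$-condition} is a finite set of tags together with a class $\Gamma$
of views which is closed under similarity. A labelling \emph{satisfies}
$\Gamma$ if the views of all defined atoms are in $\Gamma$. We say that
$\Gamma$ \emph{characterizes} $M_W$ if, for every program $P$, the model
$M_W(P)$ is the greatest model of $P$ which has a labelling satisfying
$\Gamma$. If this is required only for finite $B_P$, then $\Gamma$
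characterizes $M_W$ \emph{on finite programs}.
\end{defn}

Each $l_i$ is an $I$-partial level mapping in the sense of \cite{HW05}, and the
conditions (F), (WF) and (WS) of that paper are $1$-conditions with a single
tag. A general $k$-condition may compare different level mappings with each
other, compare body atoms among themselves, and count clauses. It need be
neither monotonic nor computable.

The \emph{pattern} of a tuple of labels is the list of their tags together
with the outcomes of all comparisons between their entries. For fixed $Q$ and
$k$, tuples of a given length have finitely many patterns.

\begin{defn}\label{def:d}
Let $C\notin\F$ and $a\in C$. For the nodes $t$ of the Zielonka tree with
$a\in X_t$, define
\[
d_a(t)=
\begin{cases}
\ \sum_u d_a(u) & \text{if $t$ is good,}\\
\ 1+\max_u d_a(u) & \text{if $t$ is bad,}
\end{cases}
\]
where $u$ ranges over the children of $t$ with $a\in X_u$, and empty sums and
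maxima are $0$. Put $d(\F)=\max_{a\in C}d_a(\mathrm{root})$.
\end{defn}

\begin{theo}\label{theo:main}
Let $W$ be a branch criterion.
\begin{enumerate}
\item[(a)] $M_W$ is characterized by a $k$-condition for some $k$ if and only
if $W$ is $\omega$-regular.
\item[(b)] $M_W$ is characterized by a $1$-condition if and only if $W$ is
accepted by a deterministic co-B\"uchi automaton.
\item[(c)] If $W=W_\F$, then $M_W$ is characterized by a $d(\F)$-condition,
and no $k$-condition with $k<d(\F)$ characterizes it, even on finite programs.
\end{enumerate}
\end{theo}

We prove (c) first, because both of its halves are used for (a) and (b).

\section{Muller Semantics}\label{sec:muller}

In this section $(V,c,\Phi)$ is any system, $C$ is its set of colours, and
$C\notin\F$. Levels will be indexed by bad nodes of the Zielonka tree. Each
element needs only some of these nodes, and its tag will record which.

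Let $t$ be a bad node and $a\in X_t$. A \emph{shape for $a$ with root $t$} is
built as follows. It contains $t$. If some child of $t$ has $a$ in its set,
then one such child $g_t$ is chosen, and for every child $u$ of $g_t$ with
$a\in X_u$ a shape for $a$ with root $u$ is added. Otherwise $g_t$ is
undefined. A shape is thus a tree of bad nodes under $\preceq$, together with
the choices made. The largest number of nodes in such a shape is $d_a(t)$.
Unless stated otherwise, shapes start at the root of the Zielonka tree.

An \emph{assignment} on $J\subseteq V$ gives each $v\in J$ a shape $T(v)$ for
$c(v)$, with choices $g_t(v)$, and a countable ordinal $l_t(v)$ for each
$t\in T(v)$. Two elements $v,v'$ \emph{tie at $t$} if $t\in T(v)\cap T(v')$,
$l_t(v)=l_t(v')$, and $g_t(v)$ and $g_t(v')$ are defined and equal. For a leaf
$s$ of $T(v)$, we write $v'\sqsubset_s v$ if either the two elements tie at all
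nodes on the path of $T(v)$ from the root to $s$, or the first node $t$ on
this path at which they do not tie satisfies
\[
t\notin T(v')\qquad\text{or}\qquad l_t(v')<l_t(v).
\]

\begin{defn}\label{def:mu}
An assignment on $J$ \emph{satisfies} (MU) if for each $v\in J$ and each leaf
$s$ of $T(v)$ we have
$v\in\Phi(\{v'\in J\mid v'\sqsubset_s v\})$.
\end{defn}

For a program $P$ and an interpretation $I$, this asks the following of each
defined atom $A$ and each leaf $s$ of the shape of its true literal.
\begin{enumerate}
\item[(MUi)] If $A\in I$, then some clause $A\gets L_1,\dots,L_n$ has
$L_i\in I$ and $L_i\sqsubset_s A$ for all $i$.
\item[(MUii)] If $\lnot A\in I$, then every clause $A\gets L_1,\dots,L_n$ has
some $i$ with $\lnot L_i\in I$ and $\lnot L_i\sqsubset_s\lnot A$.
\end{enumerate}

Different leaves may call for different clauses, so we need a rule for
choosing between them. Order the children of each good node $g$ once and for
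all. Given a word $w_0\cdots w_n$, consider for each child $u$ of $g$ with
$w_n\in X_u$ the longest final segment of the word whose letters lie in $X_u$.
The \emph{favourite} child of $g$ is the first one for which this segment is
longest. It is undefined if there is no such child. The word \emph{selects} a
leaf in each shape for $w_n$: start at the root, and pass from $t$ to the
favourite child of $g_t$ as long as this is defined.

\begin{lemma}\label{lem:fav}
Let $g$ be a good node, and let $\Inf(w)$ be a bad subset of $X_g$. Then $g$
has a child $u$ with $\Inf(w)\subseteq X_u$ which is the favourite for all
sufficiently long prefixes of $w$.
\end{lemma}

\begin{proof}
The set of some child contains $\Inf(w)$. For each such child, the final
segment eventually starts at a fixed position. For each other child, its
starting position tends to infinity.
\end{proof}

\begin{theo}\label{theo:mu}
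Let $(V,c,\Phi)$ be a system with $C\notin\F$, and let $M$ be the set of
elements with a $W_\F$-valid justification. Then $M$ is the greatest subset of
$V$ which has an assignment satisfying {\rm (MU)}.
\end{theo}

\begin{proof}
We show (1) that $M$ has such an assignment, and (2) that every set which has
one is contained in $M$.

(1) Call $J$ \emph{justified over} $E\subseteq V$ if every element of $J$ has
a valid justification, with respect to the operator $Y\mapsto\Phi(E\cup Y)$,
which carries only elements of $J$. The set $M$ is justified over $\emptyset$.
By pruning trees we see that
\begin{equation}\label{eq:prune}
\text{if $J$ is justified over $E$ and $J'\subseteq J$, then $J'$ is justified
over $E\cup(J\setminus J')$.}
\end{equation}
It suffices to prove the following claim. \emph{If $t$ is a bad node,
$c(J)\subseteq X_t$, and $J$ is justified over $E$, then $J$ has an assignment
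of shapes with root $t$ such that
$v\in\Phi(E\cup\{v'\in J\mid v'\sqsubset_s v\})$ for all $v\in J$ and all
leaves $s$ of $T(v)$.}

We use induction on $|X_t|$. By transfinite recursion we divide $J$ into
non-empty blocks $J_\alpha$, and we put $l_t(v)=\alpha$ for $v\in J_\alpha$.
These ordinals are countable since $J$ is. Let $J_{<\alpha}$ be the union of
the earlier blocks. Note that we will have $v'\sqsubset_s v$ whenever
$v'\in J_{<\alpha}$ and $v\in J_\alpha$. If $J_{<\alpha}\neq J$, then
$J\setminus J_{<\alpha}$ is justified over $E\cup J_{<\alpha}$ by
(\ref{eq:prune}). Take one of the trees which witness this.

(Case i) The tree has a position without children, carrying $v$ say. Then
$v\in\Phi(E\cup J_{<\alpha})$. Put $J_\alpha=\{v\}$, and choose the shape and
the remaining ordinals of $v$ arbitrarily.

(Case ii) Every position has a child. Choose a position such that the set $Y$
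of colours in its subtree is minimal under inclusion. Every position of this
subtree then has all colours of $Y$ in its own subtree, so there is an
infinite branch whose recurring set is exactly $Y$. Hence $Y$ is good, and
$Y\subseteq X_g$ for a child $g$ of $t$. Let $J_\alpha$ be the set of elements
in the subtree, and put $g_t(v)=g$ for all of them. The set $J_\alpha$ is
justified over $E\cup J_{<\alpha}$, and any two of its elements tie at $t$.

For each child $u$ of $g$, let $J^u=\{v\in J_\alpha\mid c(v)\in X_u\}$. By
(\ref{eq:prune}), this set is justified over
$E\cup J_{<\alpha}\cup(J_\alpha\setminus J^u)$. The induction hypothesis gives
an assignment on $J^u$ with root $u$, and we use these assignments to complete
the shapes and ordinals on $J_\alpha$. Now let $v\in J_\alpha$ and let $s$ be
a leaf of $T(v)$. If $s=t$, then $v'\sqsubset_s v$ for all
$v'\in J_{<\alpha}\cup J_\alpha$, which suffices. Otherwise $u\preceq s$ for a
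child $u$ of $g$, and $v\in J^u$. Every $v'\in J_\alpha\setminus J^u$ satisfies
$v'\sqsubset_s v$, because $u\notin T(v')$. For $v'\in J^u$, the relation
$v'\sqsubset_s v$ is the same as in the assignment with root $u$. So the claim
for $v$ and $s$ follows from the induction hypothesis.

(2) Let $J$ have an assignment satisfying (MU), and let $v_0\in J$. We build a
justification of $v_0$. At a position reached along $v_0,\dots,v_n$, let $s_n$
be the leaf of $T(v_n)$ selected by $c(v_0)\cdots c(v_n)$, and attach a child
for each $v'\in J$ with $v'\sqsubset_{s_n}v_n$.

Suppose that some infinite branch $v_0,v_1,\dots$ has a bad set $Z$ of
recurring colours. Call a bad node $t$ \emph{persistent} if $Z\subseteq X_t$
and if, for all large $n$, we have $t\preceq s_n$ and the elements $v_n$ and
$v_{n+1}$ tie at all bad nodes $t'\prec t$. The root is persistent. Let $t$ be
a deepest persistent node. For large $n$ it belongs to $T(v_n)$ and to
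$T(v_{n+1})$, so either these elements tie at $t$ or
$l_t(v_{n+1})<l_t(v_n)$. The latter can happen only finitely often. Thus they
eventually tie at $t$, and $g_t(v_n)$ is eventually a fixed node $g$, which
implies $Z\subseteq X_g$. The child of $g$ given by Lemma~\ref{lem:fav} is
then persistent, a contradiction. So the justification is valid.
\end{proof}

\begin{kor}\label{kor:upper}
For every Muller semantics and every program $P$, the model $M_\F(P)$ is the
greatest model of $P$ with an assignment satisfying {\rm (MUi)} and
{\rm (MUii)}. This is a characterization by a $d(\F)$-condition.
\end{kor}

\begin{proof}
Apply Theorem~\ref{theo:mu} to the system of $P$. Use shapes as tags, list the
at most $d(\F)$ ordinals of a literal in a fixed order of the nodes, and fill
up with zeros. Whether (MUi) and (MUii) hold at $A$ depends only on the view
of $A$, up to similarity.
\end{proof}

\begin{bsp}\label{bsp:recover}
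For the families of Example~\ref{bsp:three}, every shape consists of the root
alone and is determined by the colour. So there is one level mapping $l$, and
tags are not needed. For $\F=\emptyset$, the relation $K\sqsubset L$ means
$l(K)<l(L)$, and (MU) is condition (F) of \cite{HW05}. For $\F=\{\{-\}\}$,
equal levels are also permitted if $K$ and $L$ are both negative. Then a true
atom needs a clause with a true body of lower level. Each clause for a false
atom $A$ needs a false positive body literal of level at most $l(A)$, or a
false negative body literal of level less than $l(A)$. This is condition (WF)
of \cite{HW05}. In the same way $\F=\{\{+\}\}$ gives condition (CW) of
\cite{Hit05}.
\end{bsp}

\section{Optimality}\label{sec:lower}

The following theorem completes the proof of Theorem~\ref{theo:main}(c).

\begin{theo}\label{theo:lower}
If a $k$-condition characterizes a Muller semantics $M_\F$ on finite programs,
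then $k\geq d(\F)$.
\end{theo}

We develop the argument for an arbitrary branch criterion $W$, since it will
be needed again in Section~\ref{sec:regular}. It is convenient to describe
programs in a way which treats both signs alike.

An \emph{arena} $G$ is a countable set of vertices with colours in $C$, in
which each vertex $v$ has \emph{options} $D_1,\dots,D_m$, where $m\geq 1$ and
each $D_i$ is a finite, possibly empty, set of vertices. The program $P_G$ has
an atom $A_v$ for each vertex, with the sort given by the colour of $v$. Let
$L_v$ be the one of $A_v$ and $\lnot A_v$ which has the colour of $v$. If
$L_v$ is positive, then $A_v$ has a clause with body $\{L_w\mid w\in D_i\}$
for each $i$. If $L_v$ is negative, then $A_v$ has the clauses
$A_v\gets\lnot L_{w_1},\dots,\lnot L_{w_m}$ for all
$(w_1,\dots,w_m)\in D_1\times\dots\times D_m$. In both cases
\begin{equation}\label{eq:option}
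L_v\in\Phi_{P_G}(X)\quad\text{if and only if}\quad
\{L_w\mid w\in D_i\}\subseteq X\text{ for some $i$.}
\end{equation}
By (\ref{eq:option}) and (\ref{eq:clash}), the total interpretation
$I_G=\{L_v\mid v\in G\}$ is a fixed point of $\Phi_{P_G}$, and hence a model.

Now let $T$ be a finite rooted tree, and let $x,y\in[N]^T$. For $t\in T$, the
pair $(x,y)$ is a \emph{$t$-descent} if $y_t<x_t$ and $y_s=x_s$ for all
$s\prec t$. For inner $t$, it is a \emph{$t$-shift} if $y_s=x_s$ for all
$s\preceq t$. In both cases the other coordinates are unrestricted.

Suppose that we are given a colour $a$ and words $r_t$, for $t\in T$, and
$e_t$, for inner $t$, all of length at least two and beginning with $a$. We
define a finite arena $G_N$. Its \emph{main} vertices are the points of
$[N]^T$, and they have colour $a$. A \emph{link} from $x$ to $y$ with word
$aa_1\cdots a_m$ consists of new vertices $p_1,\dots,p_m$ with colours
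$a_1,\dots,a_m$. The only option of $p_i$ is $\{p_{i+1}\}$, where $p_{m+1}=y$.
The arena has the following links, which are said to have \emph{index} $t$.
\begin{itemize}
\item For each $t$-descent $(x,y)$, a link from $x$ to $y$ with word $r_t$.
\item For each $t$-shift $(x,y)$, a link from $x$ to $y$ with word $e_t$.
\item For each $x$ and each $t$ other than the root, a link from $x$ to $x$
with word $r_t$, called a \emph{$t$-detour}.
\end{itemize}
A main vertex $x$ has one option for each leaf $b$ of $T$. It consists of the
first vertices of the following links from $x$: the $t$-descents and
$t$-shifts with $t\preceq b$, and the $t$-detours such that $t\not\preceq b$
but the parent of $t$ is $\preceq b$.

\begin{defn}
The tree $T$ with the words $r_t$ and $e_t$ is an \emph{obstacle} for $W$ if
the following hold.
\begin{enumerate}
\item[(Oi)] $M_W(P_{G_N})=I_{G_N}$ for all $N$.
\item[(Oii)] For each $t\in T$, no infinite product of words $r_s$ with
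$s\preceq t$ and (for inner $t$) of the word $e_t$ belongs to $W$, provided
that infinitely many of its factors are of the first kind.
\end{enumerate}
\end{defn}

For finite programs we may take rational numbers as levels, since only their
order matters. Two tuples of labels from $Q\times\Rat^k$ have the same pattern
exactly if an automorphism of $(\Rat,<)$ carries one to the other. Given
$f:[N]^T\to Q\times\Rat^k$, a \emph{$t$-cycle} of $f$ is a sequence of labels
$\lambda_0,\dots,\lambda_n$ with $n\geq1$ and $\lambda_n=\lambda_0$, such that
each pair $(\lambda_i,\lambda_{i+1})$ has the pattern of $(f(x),f(y))$ for
some $t$-descent or $t$-shift $(x,y)$, and at least once for a $t$-descent.
The labels $\lambda_i$ need not be values of $f$. The next lemma is the core
of the lower bound.

\begin{lemma}\label{lem:grid}
Let $T$ be a finite rooted tree, let $Q$ be finite, and let $k<|T|$. There is
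$N$ such that every $f:[N]^T\to Q\times\Rat^k$ has a $t$-cycle for some
$t\in T$.
\end{lemma}

\begin{proof}
Classify the families $(B_t)_{t\in T}$ of two-element subsets of $[N]$ by the
pattern of the labels of the points of $\prod_tB_t$, where these points are
listed according to which of their coordinates take the larger value. Take $N$
and $(H_t)_{t\in T}$ from the product Ramsey theorem. Rename the three smallest
elements of each $H_t$ as $1,2,3$. From now on all points lie in $[3]^T$. Two
points $x,y$ belong to the box with $B_t=\{x_t,y_t\}$ if $x_t\neq y_t$, and
$B_t=\{x_t,\max H_t\}$ otherwise. Therefore:
\begin{enumerate}
\item[(H)] The pattern of $(f(x),f(y))$ depends only on the signs of the
differences $y_t-x_t$.
\end{enumerate}
In particular, all labels $f(x)$ have the same pattern. Write $f_i(x)$ for the
$i$-th level of $f(x)$. We say that $f_i$ \emph{ignores} $s\in T$ if
$f_i(x)=f_i(y)$ whenever $x$ and $y$ differ exactly at $s$. By (H), it is
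enough that this holds for one such pair.

Assume that $f$ has no $t$-cycle for any $t$. We find an index $j(t)\in[k]$
for each $t\in T$ with the following properties. (1) If $t$ is inner, then
$f_{j(t)}$ does not ignore $t$, but ignores all $s\not\preceq t$. (2) If $t$
is a leaf, then $f_{j(t)}$ strictly increases along all $t$-descents, or
strictly decreases along all of them. We then show (3) that $j$ is injective,
which contradicts $k<|T|$.

(1) For $m=1,2,3$, let $x^m$ be the point with coordinate $2$ at all
$s\preceq t$ and coordinate $m$ elsewhere. The pairs $(x^1,x^2)$, $(x^1,x^3)$
and $(x^2,x^3)$ give the same pattern $\tau$. Let
$U=\{i\mid f_i(x^1)=f_i(x^2)\}$.

If $i\in U$, then $f_i$ ignores each $s\not\preceq t$. Indeed, let $x'$ arise
from $x^1$ by raising coordinate $s$ to $2$. Then $(x',x^3)$ also gives
$\tau$, so $f_i(x')=f_i(x^3)=f_i(x^1)$.

If $i\notin U$, then $f_i(x^1)$ does not occur among the levels of $f(x^2)$.
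For $f_i(x^1)=f_j(x^2)$ would imply both $f_i(x^1)=f_j(x^3)$ and
$f_i(x^2)=f_j(x^3)$, and hence $i\in U$.

Let $\Lambda$ be the set of all labels with the pattern of $f(x^1)$, and let
$\approx$ be the equivalence relation on $\Lambda$ generated by the pairs with
pattern $\tau$. It is invariant under automorphisms of $(\Rat,<)$. We claim
that any two labels in $\Lambda$ which agree at all indices in $U$ are
equivalent.

Let $\lambda\in\Lambda$ and $i\notin U$, and choose $\mu$ such that
$(\lambda,\mu)$ has pattern $\tau$. The value of $\lambda$ at $i$ does not
occur in $\mu$. So if all its occurrences in $\lambda$ are replaced by a
slightly larger number, we obtain a label $\lambda'$ such that
$(\lambda',\mu)$ still has pattern $\tau$. Thus $\lambda\approx\lambda'$. Any
two members of $\Lambda$ which differ just in this one value form a pair with
the pattern of $(\lambda,\lambda')$ or of $(\lambda',\lambda)$, so they are
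equivalent as well. Now take two labels in $\Lambda$ which agree on $U$. Each
can be turned into their entrywise maximum by raising one value at a time,
starting with the largest. All intermediate labels are in $\Lambda$, and no
entry with index in $U$ changes. This proves the claim.

Let $y$ arise from $x^1$ by lowering coordinate $t$ to $1$. If $f_i$ ignored
$t$ for all $i\in U$, then $f(y)\approx f(x^1)$ by the claim. But $(x^1,y)$ is
a $t$-descent, and both $(x^1,x^2)$ and $(x^2,x^1)$ are $t$-shifts, so we
would have a $t$-cycle. Hence some $i\in U$ can serve as $j(t)$.

(2) Let $x$ have coordinate $2$ at $t$ and coordinate $1$ elsewhere. Let $Y^-$
be the set of points $y$ with $y_s=1$ for $s\prec t$, with $y_t=1$, and with
$y_s\in\{2,3\}$ for $s\not\preceq t$. Define $Y^+$ in the same way, but with
$y_t=3$. By (H), the pairs $(f(x),f(y))$ have one pattern $\tau^-$ for all
$y\in Y^-$, and one pattern $\tau^+$ for all $y\in Y^+$. For $y^-\in Y^-$ and
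$y^+\in Y^+$, both $(x,y^-)$ and $(y^+,x)$ are $t$-descents. So
$\tau^-\neq\tau^+$, since otherwise $f(x),f(y^-),f(x)$ would be a $t$-cycle.

As all single labels have the same pattern, $\tau^-$ and $\tau^+$ differ in
the comparison of some $f_i(x)$ with some $f_j(y)$. Hence all values of $f_j$
on $Y^-$ are strictly below all its values on $Y^+$, or all are strictly above
them. Every $t$-descent has the same signs as some pair in $Y^+\times Y^-$, so
by (H) we can put $j(t)=j$.

(3) In both cases $f_{j(t)}$ does not ignore $t$. Suppose that $j(t)=j(t')=j$
with $t\neq t'$.

(Case i) One of the nodes, say $t$, is inner. Then $t'\prec t$ by (1). So $t'$
is inner, and (1) gives $t\prec t'$, which is absurd.

(Case ii) Both nodes are leaves. Let $x$ be constantly $2$. Let $y$ and $y'$
differ from $x$ only at $t$ and $t'$, with $y_t=y'_t=1$, $y_{t'}=1$ and
$y'_{t'}=3$. Since $(x,y)$ and $(x,y')$ are $t$-descents, $f_j(y)$ and
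$f_j(y')$ lie strictly on the same side of $f_j(x)$. Since $(y',x)$ and
$(x,y)$ are $t'$-descents, they lie on opposite sides. This is again absurd.
\end{proof}

The second lemma turns a cycle of labels into a program.

\begin{lemma}\label{lem:glue}
If $W$ has an obstacle with tree $T$, then no $k$-condition with $k<|T|$
characterizes $M_W$ on finite programs.
\end{lemma}

\begin{proof}
Suppose that $\Gamma$ does, and take $N$ from Lemma~\ref{lem:grid}. By (Oi),
$I_{G_N}$ has a labelling $f$ which satisfies $\Gamma$. We regard $f$ as a map
on vertices with rational levels. Its restriction to the main vertices has a
$t$-cycle $\lambda_0,\dots,\lambda_n$. So for each $i<n$ there are a
$t$-descent or $t$-shift $(x^i,y^i)$, at least once a descent, and an
automorphism $\pi_i$ of $(\Rat,<)$ such that $\pi_if(x^i)=\lambda_i$ and
$\pi_if(y^i)=\lambda_{i+1}$.

Take $n$ disjoint copies of $G_N$, numbered modulo $n$, and label copy $i$ by
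$\pi_if$. In copy $i$, change the option of the last vertex of the link for
the chosen descent or shift, replacing $y^i$ by the vertex $x^{i+1}$ of copy
$i+1$. Call the resulting arena $G'$. The old and the new target both have
colour $a$ and label $\lambda_{i+1}$. Hence every view in $P_{G'}$ under
$I_{G'}$ is similar to the corresponding view in $P_{G_N}$, and the labelling
satisfies $\Gamma$. It follows that $I_{G'}\subseteq M_W(P_{G'})$.

Take a valid justification of the literal of $x^0$ in copy $0$. We trace a
branch in it. Suppose that we have arrived at $x^i$ in copy $i$. By
(\ref{eq:option}), the children of this position include the option of some
leaf $b$. If $t\preceq b$, we follow the changed link to $x^{i+1}$ in copy
$i+1$. Otherwise, let $s$ be the first node on the path from the root to $t$
with $s\not\preceq b$. We follow the $s$-detour and are back at $x^i$ in copy
$i$. The branch either takes infinitely many detours, or passes infinitely
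often through all $n$ changed links, one of which is a descent. By (Oii), its
colour sequence is not in $W$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Choose a colour $a$ and a shape $T$ for $a$ with $d(\F)$ nodes. Let $r_t$ be
$a$ followed by a list of $X_t$, and for inner $t$ let $e_t$ be $a$ followed by
a list of $X_{g_t}$. By Lemma~\ref{lem:glue}, it suffices to show that this is
an obstacle.

The recurring set of a product as in (Oii) is $X_s$, where $s$ is the node
nearest to the root for which $r_s$ is used infinitely often. This set is bad,
so (Oii) holds.

For (Oi), we build a justification from an arbitrary vertex. At a main vertex
we use the option of the leaf of $T$ which is selected by the colours seen so
far. Suppose that an infinite branch has a bad recurring set $Z$. Call $t\in T$
\emph{persistent} if $Z\subseteq X_t$ and if, from some point on, all selected
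leaves and the indices of all links taken are $\succeq t$. The root is
persistent. Let $t$ be a deepest persistent node.

From the point in question on, no $t$-detour is offered, and each link taken
preserves coordinate $t$ unless it is a $t$-descent. So only finitely many
$t$-descents are taken. Since the branch is infinite, $t$ is inner, and
$Z\subseteq X_{g_t}$. By Lemma~\ref{lem:fav}, there is a child $u$ of $g_t$
with $Z\subseteq X_u$ such that eventually all selected leaves are
$\succeq u$. The links of index $\succeq t$ which are then offered are
$t$-descents, $t$-shifts, detours for the siblings of $u$, and links of index
$\succeq u$. Neither $X_{g_t}$ nor the set of a sibling of $u$ is contained in
$X_u$, so links of the second and third kind are also taken only finitely
often. Thus $u$ is persistent, a contradiction. Hence
$I_{G_N}\subseteq M_\F(P_{G_N})$, and equality holds because $I_{G_N}$ is
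total.
\end{proof}

As an application we consider nested definitions, modelled on the nested
justification systems of \cite{DBS15,MHBD22}. Let $\Sigma=[n]$, where larger
sorts belong to outer definitions, and give each sort $i$ a sign
$\varepsilon_i$, namely $-$ if it is inductive and $+$ if it is coinductive.
Let $\F_n$ consist of the non-empty sets whose largest sort $i$ occurs only
with the sign $\varepsilon_i$. If all sorts are inductive, we call $M_{\F_n}$
the \emph{$n$-fold nested well-founded semantics}. For $n=1$ it is the
well-founded semantics.

\begin{kor}\label{kor:nested}
The semantics $M_{\F_n}$ is characterized by an $n$-condition with a single
tag. No $(n-1)$-condition characterizes it, even on finite programs and with
any finite number of tags.
\end{kor}

\begin{proof}
Let $C_i=[i]\times\{+,-\}$. The Zielonka tree is the path
\[
C_n\supset C_{n-1}\cup\{(n,\varepsilon_n)\}\supset C_{n-1}\supset\dots\supset
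C_1\supset\{(1,\varepsilon_1)\},
\]
whose bad sets are the $C_i$. So $d(\F_n)=n$, and each colour has just one
shape.
\end{proof}

\begin{bsp}\label{bsp:factorial}
Take $2m+1$ sorts, where $m\geq1$, and let a set be good if it consists of an
odd number of colours, all of them negative. Let $h_j$ be the value of $d_a$
at a good node whose set has size $2j+1$ and contains $a$. Then $h_0=0$ and
$h_j=2j(1+h_{j-1})$, so $d(\F)=1+h_m>2^mm!$. For $3$, $5$ and $7$ sorts,
exactly $3$, $13$ and $79$ level mappings are needed.
\end{bsp}

\section{Regular Semantics}\label{sec:regular}

We return to arbitrary branch criteria. For an $\omega$-regular criterion, the
states of an automaton will serve as the colours of an auxiliary system.

\begin{lemma}\label{lem:aut}
Let $W$ be an $\omega$-regular branch criterion. There is an automaton
$(S,\delta,\G)$ with $S\notin\G$ which accepts $W$ from each of its states,
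and it can be taken to be a co-B\"uchi automaton if $W$ is accepted by a
deterministic co-B\"uchi automaton. There is also a word $z$ which occurs only
finitely often in each member of $W$.
\end{lemma}

\begin{proof}
By (Bi), an automaton for $W$ accepts $W$ from every reachable state. Restrict
it to a reachable strongly connected component $S$ which no transition leaves.
This preserves the co-B\"uchi form. Treating the starting states one after the
other, we find a non-empty word $z$ whose run from any state visits all of
$S$. A run on a sequence with infinitely many occurrences of $z$ has recurring
set $S$. This applies both to $(z\bar z)^\omega$ and to its dual, so
$S\notin\G$ by (Bii).
\end{proof}

Given such an automaton and a program $P$, we form the \emph{product system}.
Its elements are the pairs $(L,q)$ of a literal and a state, the colour of
$(L,q)$ is $q$, and its operator $\Psi$ is given by
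\[
(L,q)\in\Psi(X)\quad\text{if and only if}\quad
L\in\Phi_P(\{K\mid(K,\delta(q,c(L)))\in X\}).
\]
Running the automaton from $q$ along a $W$-valid justification of $L$ gives a
$W_\G$-valid justification of $(L,q)$. Conversely, in a valid justification of
$(L,q)$ we can delete all children whose state is not the one prescribed by
$\delta$, and then forget the states. So the elements with a $W_\G$-valid
justification are exactly those of $M_W(P)\times S$.

\begin{proof}[Proof of Theorem~\ref{theo:main}(a)]
Let $W$ be $\omega$-regular. By Theorem~\ref{theo:mu}, applied to the product
system, $M_W(P)$ is the greatest model $I$ such that $I\times S$ has an
assignment satisfying (MU). Collect the shapes of all pairs $(L,q)$ in the tag
of $L$, and use their at most $|S|\cdot d(\G)$ ordinals as the levels of $L$.
Whether (MU) holds at all these pairs depends only on the view of the atom of
$L$, up to similarity.

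Conversely, let a $k$-condition $\Gamma$ characterize $M_W$. For
$w\in C^\omega$, let $G$ be the arena on $\Nat$ in which $n$ has colour $w_n$
and the only option $\{n+1\}$. By (\ref{eq:option}) and (Bi), we have
$M_W(P_G)=I_G$ if $w\in W$, and $L_0\notin M_W(P_G)$ otherwise. So $w\in W$ if
and only if $I_G$ has a labelling satisfying $\Gamma$. Up to similarity, the
view of $A_n$ is determined by $w_n$, $w_{n+1}$, and the pattern $\theta_n$ of
the labels of $A_n$ and $A_{n+1}$. Hence there is a finite set $\Theta$ of
triples such that $w\in W$ if and only if some sequence $(\theta_n)$ of
patterns satisfies $(w_n,w_{n+1},\theta_n)\in\Theta$ for all $n$ and is
realized by a sequence of labels with countable ordinals as levels.

It remains to express realizability. Consecutive patterns must agree on their
common tag. Form a graph on $\Nat\times[k]$ with an arc from $(n,i)$ to
$(m,j)$ whenever one of the patterns demands $l_i(A_n)\geq l_j(A_m)$, and call
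the arc strict if strict inequality is demanded. Write $p'\lhd p$ if some
finite path from $p$ to $p'$ contains a strict arc. If the patterns are
realized, then $\lhd$ is well-founded. Conversely, if $\lhd$ is well-founded,
then its rank function takes countable values. It decreases along strict arcs.
It does not increase along any arc from $p$ to $p'$, since $p''\lhd p'$ then
implies $p''\lhd p$. So it realizes the patterns.

Arcs join only positions with $|n-m|\leq1$, and a subset of $\Nat\times[k]$ is
a $k$-tuple of subsets of $\Nat$. Therefore reachability, the relation $\lhd$,
and the statement that every non-empty set has a $\lhd$-minimal element are
expressible in monadic second-order logic over $(\Nat,<)$. The same holds for
the existence of the sequence $(\theta_n)$, as there are finitely many
patterns. So $W$ is $\omega$-regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
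Suppose first that the automaton of Lemma~\ref{lem:aut} is a co-B\"uchi
automaton, given by the set $F$. We use one level mapping $l$, and non-empty
sets $S(L)\subseteq S$ as tags. The condition is as follows.
\begin{enumerate}
\item[(CB)] For each $L\in I$ and each $q\in S(L)$ we have $L\in\Phi_P(Y)$,
where $Y$ consists of all $K\in I$ such that either $l(K)<l(L)$, or
$l(K)=l(L)$, $q\in F$, and $\delta(q,c(L))\in S(K)$.
\end{enumerate}
The root is the only bad node in the Zielonka tree of $\G$. So
Theorem~\ref{theo:mu} gives one ordinal $l(L,q)$ for each element of
$M_W(P)\times S$, and $(K,q')\sqsubset(L,q)$ means that $l(K,q')<l(L,q)$, or
that equality holds and $q,q'\in F$. Put $l(L)=\min_ql(L,q)$, and let $S(L)$
be the set of states which attain the minimum. Let $q\in S(L)$ and
$q'=\delta(q,c(L))$. If $(K,q')\sqsubset(L,q)$, then
$l(K)\leq l(K,q')\leq l(L)$, and $l(K)=l(L)$ implies $q\in F$ and $q'\in S(K)$.
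So (MU) implies that this labelling of $M_W(P)$ satisfies (CB).

Now let any labelling of $I$ satisfy (CB), and let $L\in I$. We build a
justification of $L$ and attach to each position a state from the tag of its
literal. The children of a position carry the set $Y$ from (CB) for its
literal and its state. A child of lower level receives an arbitrary state from
its tag, and every other child receives the state prescribed by $\delta$.
Along an infinite branch the level is eventually constant. From then on the
states form a run which stays in $F$, so the branch is in $W$. Hence
$I\subseteq M_W(P)$.

For the converse, suppose that a $1$-condition characterizes $M_W$, but that
no deterministic co-B\"uchi automaton accepts $W$. By part (a),
Lemma~\ref{lem:aut} applies. By Landweber's theorem, its automaton has loops
$X\subseteq Y$ with $X\notin\G$ and $Y\in\G$. Fix $q\in X$, and choose words
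$r$ and $v$, of length at least two, which lead from $q$ to $q$ through
exactly the states of $X$ and of $Y$, respectively. Let $T$ consist of two
nodes $s\prec t$, and put
\[
r_s=rz,\qquad e_s=rv,\qquad r_t=r.
\]
A product as in (Oii) either contains $z$ infinitely often or ends in
$r^\omega$, so it is not in $W$. In $G_N$ every vertex has a single option,
and no detours are offered. An infinite path takes only finitely many
$s$-descents, because coordinate $s$ never increases. It takes infinitely many
$s$-shifts, because it cannot end in $t$-descents alone. So its colour
sequence ends in a product of $r$ and $rv$ with infinitely many factors $rv$,
and this is accepted from $q$. Thus (Oi) holds as well. We have an obstacle
with two nodes, which contradicts Lemma~\ref{lem:glue}.
\end{proof}

\begin{bsp}
Both restrictions matter already for programs with one sort. The following two
branch criteria contain the criterion $W_0$ of the well-founded semantics.

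Let $W_1$ consist of the sequences in which $++$ occurs finitely often and
$--$ occurs infinitely often. It is $\omega$-regular. In a deterministic
co-B\"uchi automaton for $W_1$, some power of $+-$ would lead from any
reachable state to a state outside $F$. Concatenating such powers, each
followed by $--$, would give a rejected member of $W_1$. So $M_{W_1}$ has a
characterization, but none with a single level mapping.

Let $W_2$ consist of the sequences in which $+$ has density zero. It differs
from $W_0$ but has the same ultimately periodic members, so it is not
$\omega$-regular. Hence no $k$-condition characterizes $M_{W_2}$ on all
countable programs.
\end{bsp}

\section{Related Work}\label{sec:related}

Theorems~4.2 and~5.2 of Hitzler and Wendt \cite{HW05}, together with the
characterization by (CW) due to Hitzler \cite{Hit05}, are the one-sorted case
of Corollary~\ref{kor:upper}. Level mappings have also been used for stable
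models by Fages \cite{Fag94}, for selector generated models by Hitzler and
Schwarz \cite{HS05}, and for disjunctive well-founded semantics by Knorr and
Hitzler \cite{KH07}. These are not branch semantics in our sense, and we make
no claim about them. Hou, De Cat, and Denecker \cite{HDD10} introduce a level
mapping for each nested fixpoint definition in their translation to difference
logic. Corollary~\ref{kor:nested} shows that, when negation may be used freely
in nested definitions, one mapping per depth cannot be avoided by conditions
based on comparisons.

The weakly perfect model, which is also treated in \cite{HW05}, needs a
separate comment. As it is defined in the arXiv version (Definition~6.2), it
is characterized by no $k$-condition, so Theorem~6.4 there does not hold as
stated. The program $q\gets$ has weakly perfect model $\{q\}$. If we add
$p\gets\lnot p$, then $\{q\}$ is still a model and the view of $q$ is
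unchanged. But the bottom layer now contains a negative literal, and the
construction stops with the empty model.

Branch semantics are taken from justification theory \cite{DD93,DBS15}, whose
connection with games was worked out by Marynissen, Bogaerts, and Denecker
\cite{MBD20}. Through this connection, the existence of rankings for Muller
and $\omega$-regular criteria is in substance known. Rankings were given for
Rabin conditions by Klarlund and Kozen \cite{KK91}, for parity games by
Jurdzi\'nski \cite{Jur00}, and for Rabin and Streett games by Piterman and
Pnueli \cite{PP06}. Closest to Section~\ref{sec:muller} are the universal
graphs for Muller objectives of Casares and Ohlmann \cite{CO23} and the
Emerson--Lei rankings of Hausmann, Jurdzi\'nski, and Piterman \cite{HJP26}.
Our construction, like these, follows the decomposition of Zielonka
\cite{Zie98}. It is arranged so that no superfluous ordinal is stored. To our
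knowledge, the exact value $d(\F)$, the lower bound against all conditions,
and the two equivalences of Theorem~\ref{theo:main} are new.

Other exact results in game theory concern different resources. Ohlmann
\cite{Ohl23} characterizes positional objectives with a neutral colour by
well-ordered monotone graphs, which need not have a finite description.
Bouyer, Randour, and Vandenhove \cite{BRV23} characterize $\omega$-regularity
by finite memory. Dziembowski, Jurdzi\'nski, and Walukiewicz \cite{DJW97}
compute the memory needed in Muller games by a recursion of sums and maxima,
and their lower bound games suggested our detours. Memory does not determine
the number of level mappings, however. The criteria of
Corollary~\ref{kor:nested} are parity conditions and need no memory at all.
Nor does our bound follow from bounds on the size of universal trees
\cite{CDFJLP19}. For a fixed number of priorities, games with $m$ vertices
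need only $m(\log m)^{O(1)}$ rank values \cite{JL17}, so counting values
cannot exclude even two level mappings.

Several steps in our proofs have precedents. Ramsey's theorem was applied to
locally checkable labellings by Naor and Stockmeyer \cite{NS95}, and gluing
accepted instances is a standard method for locally checkable proofs
\cite{GS16}. The claim in part (1) of the proof of Lemma~\ref{lem:grid} is a
form of Mostowski's argument on supports over the rationals \cite{Mos39}. The
description of realizable order constraints by the absence of infinite descent
is familiar from termination analysis \cite{BA10}.

\section{Conclusions and Further Work}\label{sec:conc}

Among the branch semantics of countable ground programs, and for conditions as
in Definition~\ref{def:cond}, a single level mapping captures exactly the
deterministic co-B\"uchi criteria, and finitely many capture exactly the
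$\omega$-regular ones. Each additional level mapping captures new semantics,
and for Muller semantics the number needed is $d(\F)$.

Three questions remain open. For an $\omega$-regular criterion which is
neither of Muller nor of co-B\"uchi type, we have the upper bound
$|S|\cdot d(\G)$ and the lower bounds given by obstacles, but no exact formula.
Next, the necessity of regularity was proved with arbitrary countable
programs, and it would be interesting to know what replaces it for ground
instantiations of finite first-order programs. Finally, one may allow a
condition to follow dependencies for several steps. The gluing in
Lemma~\ref{lem:glue} then no longer preserves views, and we do not know
whether fewer level mappings suffice.

\end{document}
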